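# The Exact Risk of the Data Averaging Estimator for Correlated Covariates and Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the data averaging estimator of Wang, Ouyang, Yu and Xu (2023) for a linear model with $N$ observations and $p$ covariates. Their main theorem gives its risk for independent standard normal covariates when $N\gg p^3(\log p)^4\log N$. We determine the risk for normal covariates with any well-conditioned covariance matrix, with no growth condition on $N$, and with a relative error that is polynomially small in $p$. The result shows a transition at $N\asymp p^2/\log p$. For standard normal covariates the risk is asymptotic to $2\sigma_\varepsilon^2/(\tau+\sqrt{\tau^2+4})$, where $\tau=2N\log(2p)/p^2$. Hence the earlier formula $\sigma_\varepsilon^2/\tau$ holds if and only if $\tau\to\infty$. We also obtain the variance of every linear contrast of the slopes.

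## 1 Introduction

Consider the linear model
$$y_i=\beta_0+Z_i^\top\boldsymbol\beta_1+\varepsilon_i,\qquad i=1,\dots,N,$$
where $Z_i\in\mathbb R^p$ and $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_1^\top)^\top$. A direct least squares fit takes $O(Np^2)$ operations. Sketching methods lower this cost by fitting the model to a small summary of the data.

Wang et al. [2023] proposed a summary consisting of $2p$ group averages. The groups are formed by the selection rule of the IBOSS algorithm [Wang et al., 2019], and the resulting estimator $\hat{\boldsymbol\beta}_{\rm A}$ takes $O(Np+p^3)$ operations. Let $\mathbf Z$ be the matrix with rows $Z_i^\top$, and write
$$\mathrm{MSE}=\mathrm E\{\|\hat{\boldsymbol\beta}_{\rm A}-\boldsymbol\beta\|^2\mid\mathbf Z\},\qquad \tau=\frac{2N\log(2p)}{p^2}.$$
Their Theorem 3 states that if $Z_i\sim\mathcal N(0,I_p)$, $p\to\infty$ and $p^3(\log p)^4\log N/N\to0$, then
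$$\mathrm{MSE}=(1+o_P(1))\,\sigma_\varepsilon^2/\tau.\tag{1}$$

This leaves two questions. The right side of (1) tends to zero once $N\gg p^2/\log p$, but the theorem does not cover the range from there to $p^3$. It also does not cover correlated covariates. For those, Theorem F.2 of the same paper expresses the risk through a random matrix whose inverse is assumed to be bounded, and it still needs $p^3/N\to0$. That matrix is evaluated there only for independent coordinates. We know of no later work that settles either question.

We answer both for normal covariates whose covariance matrix $\Sigma$ has eigenvalues bounded away from zero and infinity.

- We give a deterministic formula for the risk with relative error $O(p^{-c})$, uniformly over all sample sizes from $N=2p$ upward.
- The risk has exact order $\sigma_\varepsilon^2/(1+\tau)$. For standard normal covariates, the condition $N\log p/p^2\to\infty$ is necessary and sufficient for (1).
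- Under that condition, a general $\Sigma$ multiplies (1) by $p^{-1}\operatorname{tr}\{\Sigma^{-1}\operatorname{diag}(\Sigma)\Sigma^{-1}\}$.

The matrix $\Sigma\operatorname{diag}(\Sigma)^{-1}\Sigma$ also appears in the analysis of IBOSS by Wang et al. [2023, Theorem 4]. That analysis needs the extreme observations of different covariates to form disjoint sets, which fails when every observation is selected. Exact risks are known for sketches drawn independently of the design [Dobriban and Liu, 2019] and for randomly aggregated responses [Javanmard et al., 2024]. Estimators that return to the full data can reach the accuracy of ordinary least squares [Dhillon et al., 2013; Pilanci and Wainwright, 2016; Chen et al., 2025], and we do not claim that averaging outperforms them.

Our fixed point equation is the one for information-plus-noise matrices with independent entries [Dozier and Silverstein, 2007; Hachem et al., 2007]. Those results do not apply here, because $p$ rounds of selection make the group averages dependent. We use instead that the averages are jointly strongly log-concave, together with the approximate integration by parts of Courtade and Fathi [2020].

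Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and nuclear norms. The smallest singular value is $s_{\min}$, and $\preceq$ is the positive semidefinite order. The letter $\xi$ denotes a standard normal variable, with density $\varphi$. Positive constants $c,C$ depend only on the number $\kappa$ below and may change from line to line.

## 2 A risk bound for averaging methods

**Assumption 1.** *The $Z_i$ are i.i.d. $\mathcal N(\mu,\Sigma)$, where $\Sigma=(\sigma_{jk})$ satisfies $\kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p$ for a fixed $\kappa\ge1$. The errors are i.i.d. and independent of $\mathbf Z$, with mean zero and variance $\sigma_\varepsilon^2>0$. Moreover, $p\ge2$ and $r=N/(2p)$ is a positive integer.*

The divisibility condition is also imposed by Wang et al. [2023]. It can be met by discarding fewer than $2p$ observations.

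The following bound comes from a standard counting argument. We record it as a benchmark.

**Proposition 1.** *Suppose Assumption 1 holds. With probability at least $1-1/(2p)$, the following is true for all partitions of the observations into at most $2p$ groups. Every conditionally unbiased estimator that is linear in the group averages of the responses has conditional mean squared error at least*
$$\sigma_\varepsilon^2\left(\frac{p^{-1}\operatorname{tr}(\Sigma^{-1/2})}{\sqrt2+\sqrt{(1+1/N)\tau}}\right)^2 .$$

## 3 The estimator via data averaging

### 3.1 Methodology

We recall the estimator. For $j=1,\dots,p$ in turn, consider the observations not yet assigned. The $r$ with the smallest $j$th covariate form the group $\mathscr L_j$, and the $r$ with the largest form $\mathscr R_j$. Thus $2rm_j$ observations enter step $j$, where
$$m_j=p-j+1.$$
The estimator $\hat{\boldsymbol\beta}_{\rm A}$ is the least squares fit, with intercept, to the $2p$ group averages $(\bar Z_g,\bar y_g)$.

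Let $\bar Z$ be the overall average and put $S=r\sum_g(\bar Z_g-\bar Z)(\bar Z_g-\bar Z)^\top$. Given $\mathbf Z$, the averaged errors are independent with variance $\sigma_\varepsilon^2/r$. Therefore the slope estimator has conditional covariance $\sigma_\varepsilon^2S^{-1}$, and
$$\mathrm{MSE}=\sigma_\varepsilon^2\{N^{-1}+\bar Z^\top S^{-1}\bar Z+\operatorname{tr}(S^{-1})\}.\tag{2}$$

### 3.2 Asymptotic results

For a positive semidefinite $p\times p$ matrix $\Theta$, define
$$T(\Theta)=\Big(p\Sigma+\frac{\Theta}{1+\delta}\Big)^{-1},\qquad\text{where }\delta=\operatorname{tr}\{\Sigma\,T(\Theta)\}.\tag{3}$$
There is a unique solution $\delta\ge0$, and it lies in $(0,1]$; see the proof of Lemma A.4.

Let $d_j$ be the expected average of the $r$ largest among $2rm_j$ independent standard normal variables. Let $A$ be the nonrandom matrix whose $j$th row is $\mathrm E(\bar Z_{\mathscr R_j}-\mu)^\top$. Put
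$$\Delta=\operatorname{diag}\big(d_j/\sqrt{\sigma_{jj}}\big),\qquad \Theta_0=2r\,\Sigma\Delta^2\Sigma,\qquad \Theta_A=2rA^\top A .$$
The following theorem is our main result.

**Theorem 1.** *Suppose Assumption 1 holds, and define*
$$\mathrm{MSE}_*=\sigma_\varepsilon^2\{\operatorname{tr}T(\Theta_0)+\mu^\top T(\Theta_A)\mu\}.$$
*Then for all $p\ge C$ and all $r\ge1$,*
$$\mathrm E\left|\frac{\mathrm{MSE}}{\mathrm{MSE}_*}-1\right|\le Cp^{-c}.$$
*The second term of $\mathrm{MSE}_*$ is at most $C\|\mu\|^2(\log p)/p$ times the first. If $\Sigma$ is diagonal, then $\Theta_A=\Theta_0$.*

Since the bound is in $L^1$, it also determines the unconditional risk. Replacing $d_j^2$ by $2\log(2p)$ gives a simpler formula, at the price of the polynomial error rate. Write $D=\operatorname{diag}(\Sigma)$.

**Corollary 1.** *Suppose Assumption 1 holds, $p\to\infty$ and $\|\mu\|^2=o(p/\log p)$. Let $r\ge1$ depend on $p$ in any way. Then*
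$$\mathrm{MSE}=(1+o_P(1))\,\frac{\sigma_\varepsilon^2}{p}\operatorname{tr}\Big\{\Big(\Sigma+\frac{\tau}{1+\delta}\Sigma D^{-1}\Sigma\Big)^{-1}\Big\},$$
*where $\delta\in(0,1]$ solves*
$$\delta=\frac1p\operatorname{tr}\Big\{\Big(I_p+\frac{\tau}{1+\delta}D^{-1/2}\Sigma D^{-1/2}\Big)^{-1}\Big\}.$$
*In particular:*

*(i) The risk has exact order $\sigma_\varepsilon^2/(1+\tau)$. Thus $\mathrm{MSE}/\sigma_\varepsilon^2\to0$ in probability if and only if $N\log p/p^2\to\infty$.*

*(ii) If $N\log p/p^2\to\infty$, then*
$$\mathrm{MSE}=(1+o_P(1))\,\frac{\sigma_\varepsilon^2\,p\operatorname{tr}(\Sigma^{-1}D\Sigma^{-1})}{2N\log(2p)}.$$

*(iii) If $\Sigma=I_p$, then*
$$\mathrm{MSE}=(1+o_P(1))\,\frac{2\sigma_\varepsilon^2}{\tau+\sqrt{\tau^2+4}},$$
*so (1) holds if and only if $\tau\to\infty$.*

**Remark 1.** By Proposition 1, the estimator has the optimal rate among averaging methods with $2p$ groups at every sample size. For $\Sigma=I_p$ it also has the optimal constant whenever it is consistent.

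Theorem 1 follows from two further results. The first describes the expected group averages. It shows that the earlier selection steps have little effect on later ones, and that $A$ has a bounded inverse.

**Theorem 2.** *Suppose Assumption 1 holds. Then $A=(\Delta+U)\Sigma$, where $U$ is lower triangular. For every $1\le m\le p$, the columns of $U$ with indices in $\{k:m_k\ge m\}$ form a matrix of norm at most $Cm^{-c}$. The singular values of $A$ lie in $[c,C\sqrt{\log p}\,]$. If $\Sigma$ is diagonal, then $U=0$.*

The second gives the conditional variance of each contrast of the slopes.

**Theorem 3.** *Suppose Assumption 1 holds. For all $p\ge C$, $r\ge1$ and $a\in\mathbb R^p$,*
$$\mathrm E\big|a^\top S^{-1}a-a^\top T(\Theta_A)a\big|\le Cp^{-1/3}\,a^\top T(\Theta_A)a .$$

## 4 Discussion

The two terms in (3) explain the transition. Selection separates the expected group averages, which contributes information of order $r\log p$ in a typical direction. The fluctuations of the averages contribute information of order $p$. Formula (1) accounts only for the first contribution, and the two are comparable when $N\asymp p^2/\log p$.

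We have not optimized the exponents in the error bounds. The proofs use normality and both eigenvalue bounds. They do not cover non-normal designs or covariance matrices with a diverging eigenvalue.

## A Technical lemmas

Call a random vector *$\Gamma$-log-concave* if its law has a log-concave density with respect to $\mathcal N(0,\Gamma)$. Matrices are treated as vectors, with the trace inner product. The first lemma collects known facts.

**Lemma A.1.** *Let $x$ be $\Gamma$-log-concave in $\mathbb R^d$.*

*(i) If $B$ has full row rank, then $Bx$ is $B\Gamma B^\top$-log-concave.*

*(ii) For locally Lipschitz $f$ and $u\in\mathbb R^d$,*
$$\operatorname{Var}f(x)\le\|\Gamma\|\,\mathrm E\|\nabla f\|^2,\qquad \operatorname{Ent}f^2(x)\le2\|\Gamma\|\,\mathrm E\|\nabla f\|^2,\qquad \mathrm Ee^{u^\top(x-\mathrm Ex)}\le e^{\|\Gamma\|\|u\|^2/2},$$
*where $\operatorname{Ent}F=\mathrm E(F\log F)-\mathrm EF\log\mathrm EF$.*

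*(iii) If $d=1$, the increasing map $h$ for which $h(\xi)$ has the law of $x$ is $\Gamma^{1/2}$-Lipschitz.*

*(iv) If $\operatorname{Var}(x)\succeq I_d/2$, the Lebesgue density of $x$ is at most $C^d$, with $C$ absolute.*

Part (i) follows from Prékopa [1973]. See Bakry et al. [2014] for (ii) and Caffarelli [2000] for (iii). Part (iv) holds for all log-concave laws. The slicing theorem [Klartag and Lehec, 2025, (5)–(6)] bounds the density at the mean, and the maximum is at most $e^d$ times that value [Fradelizi, 1997].

The next lemma is a form of Lemma 2.3 of Courtade and Fathi [2020].

**Lemma A.2.** *Let $x$ be $I$-log-concave, and define the nonnegative quadratic form $\mathcal D_x(u)=\|u\|^2-\operatorname{Var}(u^\top x)$. For vectors $u_i$ and locally Lipschitz functions $f_i$ with $f_i,\nabla f_i\in L^2$,*
$$\Big|\sum_i\mathrm E\{u_i^\top(x-\mathrm Ex)f_i-u_i^\top\nabla f_i\}\Big|^2\le\sum_i\mathcal D_x(u_i)\cdot\sum_i\mathrm E\|\nabla f_i\|^2 .$$

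*Proof.* The bilinear form $\mathrm E(\nabla f^\top\nabla g)-\operatorname{Cov}(f,g)$ is positive semidefinite by Lemma A.1(ii). Apply its Cauchy–Schwarz inequality to $u_i^\top x$ and $f_i$, and then apply the Cauchy–Schwarz inequality to the sum over $i$. □

From now on $s=(2\kappa)^{-1/2}$. For any event $\mathcal E$ of positive probability, Jensen's inequality gives $\exp\{t\,\mathrm E(\xi\mid\mathcal E)\}\le e^{t^2/2}/\Pr(\mathcal E)$. Optimizing over $t$ yields
$$\{\mathrm E(\xi\mid\mathcal E)\}^2\le2\log\{1/\Pr(\mathcal E)\}.\tag{A.1}$$

**Lemma A.3.** *For real $l<u$, let $q(t)=\Pr(l<t+s\xi<u)$, $\psi=1-q$ and $V=-\log q$.*

*(i) Given $l<t+s\xi<u$, the variable $\xi$ has mean $-sV'(t)$ and variance $1-s^2V''(t)$. Moreover, $0\le V''\le C\psi^{3/4}$.*

*(ii) If $x$ is real and $\gamma$-log-concave with $\gamma\le\kappa$, then $\mathrm E\psi(x)^{3/2}\le\{\mathrm E\psi(x)\}^{1+c}$ for some $c\in(0,1)$.*

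*The constants do not depend on $l$ or $u$.*

*Proof.* The mean and variance follow by differentiating $q$. The function $q$ is a convolution of log-concave functions, so $V''\ge0$.

Let $\mathcal E=\{t+s\xi\notin(l,u)\}$, which has probability $\psi=\psi(t)$. Hölder's inequality gives $\mathrm E(\xi^2\mathbf 1_{\mathcal E})\le C\psi^{3/4}$ and $|\mathrm E(\xi\mathbf 1_{\mathcal E})|\le\psi^{1/2}$. If $\psi\le1/2$, the conditional variance is therefore at least $1-C\psi^{3/4}-4\psi$. If $\psi>1/2$, use $s^2V''\le1$. This proves (i).

For (ii) we use the differential inequality method of Gross [1975]. Since $\psi'/\psi=\mathrm E(\xi\mid\mathcal E)/s$, inequality (A.1) gives $(\psi'/\psi)^2\le2s^{-2}\log(1/\psi)$. Let $H(\theta)=\log\mathrm E\psi(x)^\theta<0$. The entropy inequality for $f=\psi^{\theta/2}$ gives
$$\theta H'-H\le-\kappa s^{-2}\theta^2H'.$$
Hence $\{\log(-H)\}'\ge(\theta+\kappa s^{-2}\theta^2)^{-1}$. Integrating over $[1,3/2]$ gives $H(3/2)\le(1+c)H(1)$. □

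Put $\omega=p+r$ and $T_t(\Theta)=\{p\Sigma+\Theta/(1+t)\}^{-1}$. Call $\Theta$ *admissible* if $crI_p\preceq\Theta\preceq Cr(\log p)I_p$.

**Lemma A.4.** *Let $\Theta,\Theta'$ be admissible, $0\le t\le C$ and $0\le\epsilon\le1$.*

*(i) We have $c(\omega\log p)^{-1}I_p\preceq T_t(\Theta)\preceq C\omega^{-1}I_p$.*

*(ii) If $|t-\operatorname{tr}\{\Sigma T_t(\Theta)\}|\le\epsilon$, then $(1+C\epsilon)^{-1}T(\Theta)\preceq T_t(\Theta)\preceq(1+C\epsilon)T(\Theta)$.*

*(iii) If $\|T_t(\Theta)-T_t(\Theta')\|_1\le\epsilon\operatorname{tr}T_t(\Theta')$ for all $t\in[0,1]$, then $|\operatorname{tr}T(\Theta)/\operatorname{tr}T(\Theta')-1|\le C\epsilon$.*

*Proof.* Part (i) is immediate. Let $\theta_i$ be the eigenvalues of $\Sigma^{-1/2}\Theta\Sigma^{-1/2}$. The function
$$\frac{t-\operatorname{tr}\{\Sigma T_t(\Theta)\}}{1+t}=\frac t{1+t}-\sum_{i=1}^p\frac1{p(1+t)+\theta_i}$$
is negative at $0$, nonnegative at $1$, and has derivative at least $(1+t)^{-2}$. So for every $\Theta\succeq0$ it has a unique zero $\delta\in(0,1]$, and
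$$|t-\delta|\le C\,|t-\operatorname{tr}\{\Sigma T_t(\Theta)\}|.$$
Since $T_t\preceq(1+|t-t'|)T_{t'}$ for $t,t'\ge0$, part (ii) follows.

For (iii), let $t$ be the solution of (3) for $\Theta'$. Then $|t-\operatorname{tr}\{\Sigma T_t(\Theta)\}|\le\kappa\epsilon\operatorname{tr}T(\Theta')\le\kappa^2\epsilon$. The preceding argument compares $T_t(\Theta)$ with $T(\Theta)$, and the hypothesis compares its trace with that of $T_t(\Theta')=T(\Theta')$. □

## B Conditional distributions of one observation

The groups, $A$ and $S$ are unchanged by a translation of the covariates. In Sections B–D we therefore take $\mu=0$. Write
$$Z_i=\zeta_i+s\eta_i,\qquad \zeta_i\sim\mathcal N(0,\Sigma-s^2I_p),\qquad\eta_i\sim\mathcal N(0,I_p),$$
with all these vectors independent. Single out one observation $Z=\zeta+s\eta$, called the *tagged* observation. When discussing it, we write $z_k,\zeta_k,\eta_k$ for its coordinates.

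Run the selection rule on the other $N-1$ observations. At step $k$ there remain $2rm_k-1$ of them. Let $l_k$ and $u_k$ be the $r$th smallest and $r$th largest of their $k$th coordinates. Almost surely $l_k<u_k$ for $k<p$, while $l_p=u_p$. Define
$$J=\min\{k:z_k\notin(l_k,u_k)\}.$$
By induction on $k$, the runs with and without the tagged observation form the same groups before step $J$. In the full run, the tagged observation joins $\mathscr R_J$ if $z_J>u_J$ and $\mathscr L_J$ if $z_J<l_J$. By exchangeability, each group has probability $1/(2p)$. Let $\chi_j$ equal $1$ if it joins $\mathscr R_j$, $-1$ if it joins $\mathscr L_j$, and $0$ otherwise.

Let $\mathcal G_k$ be generated by the thresholds of the steps before $k$. Let $\nu_k$ be $\mathcal N(0,\Sigma)$ conditioned on the box $\{z:l_i<z_i<u_i\text{ for }i<k\}$. For $k<p$, let $q_k,\psi_k,V_k$ be the functions of Lemma A.3 for the interval $(l_k,u_k)$.

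**Lemma B.5.** *(i) Given $\mathcal G_k$ and $J\ge k$, the $2rm_k$ observations entering step $k$ are i.i.d. with law $\nu_k$. In particular, $\mathrm E(\chi_k\mid\mathcal G_k)=0$.*

*(ii) Given $J\ge k$ and either $\mathcal G_k$ or all the thresholds, $\zeta$ is $(\Sigma-s^2I_p)$-log-concave.*

*(iii) For $k<p$, we have $\mathrm E\{V_k''(\zeta_k)^2\mathbf 1_{\{J\ge k\}}\}\le Cm_k^{-c}/p$.*

*Proof.* Given two order statistics of one coordinate of an i.i.d. sample, the observations between them, listed in their original order, are i.i.d. from the truncated law. Iterating this fact, as in Wang et al. [2023, Theorem C.1], gives (i) for the untagged observations. The tagged observation is independent of them, and $J\ge k$ says precisely that it lies in the box. Its rank at step $k$ is thus uniform, which gives $\mathrm E(\chi_k\mid\mathcal G_k)=0$.

In (ii), the conditional density of $\zeta$ with respect to its original law is proportional to $\prod_{i<k}q_i(\zeta_i)$. This function is log-concave.

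For (iii), put $\pi_k=\nu_k\{z_k\notin(l_k,u_k)\}$. By (i) and the law of uniform spacings, $\pi_k$ is independent of $\mathcal G_k$ and has the $\mathrm{Beta}(2r,2r(m_k-1))$ distribution. Hence $\mathrm E\pi_k^2\le2/m_k^2$. Given the thresholds and $J\ge k$, the mean of $\psi_k(\zeta_k)$ is $\pi_k$. By (ii), Lemma A.1(i) and Lemma A.3,
$$\mathrm E\{V_k''(\zeta_k)^2\mathbf 1_{\{J\ge k\}}\}\le C\,\mathrm E\{\Pr(J\ge k\mid\mathcal G_k)\pi_k^{1+c}\}=C\frac{m_k}p\,\mathrm E\pi_k^{1+c}\le\frac{Cm_k^{-c}}p .\qquad\square$$

## C Proof of Theorem 2

Put $\Lambda=(\lambda_{jk})=A\Sigma^{-1}$. Changing the sign of all the data exchanges $\mathscr L_j$ and $\mathscr R_j$. Hence the $j$th row of $A$ is $p\,\mathrm E(\chi_jZ^\top)$. Since $\mathrm E(\eta\mid\mathbf Z)=s\Sigma^{-1}Z$,
$$\lambda_{jk}=\frac ps\,\mathrm E(\eta_k\chi_j).\tag{C.1}$$
For $k>j$, the variable $\eta_k$ is independent of $\chi_j$. Thus $\Lambda$ is lower triangular.

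For $k<j$, condition on $\zeta$, the thresholds and the other coordinates of $\eta$. Then $\chi_j$ depends on $\eta_k$ only through the factor $\mathbf 1\{l_k<z_k<u_k\}$. Lemma A.3(i) gives
$$\lambda_{jk}=-p\,\mathrm E\{V_k'(\zeta_k)\chi_j\},\qquad k<j.\tag{C.2}$$
The same conditioning shows that $V_k'(\zeta_k)\mathbf 1_{\{J>k\}}$ is square integrable.

Let $\Lambda^\circ$ be the strictly lower triangular part of $\Lambda$.

**Proposition 2.** *The columns of $\Lambda^\circ$ with $m_k\ge m$ form a matrix of norm at most $Cm^{-c}$.*

*Proof.* First consider a rectangular block with rows $j\ge j_0$ and columns in a set $\mathcal I\subset\{1,\dots,j_0-1\}$. For a vector $w$ supported on $\mathcal I$, put
$$f=\sum_{k\in\mathcal I}w_kV_k'(\zeta_k),\qquad b=\mathrm E(f\mid\mathcal G_{j_0},J\ge j_0).$$
The variable $b$ is $\mathcal G_{j_0}$-measurable, so Lemma B.5(i) gives $\mathrm E(b\chi_j)=0$ for $j\ge j_0$. By (C.2), the Cauchy–Schwarz inequality and $\Pr(J=j)=1/p$,
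$$(\Lambda w)_j^2=p^2[\mathrm E\{(f-b)\chi_j\}]^2\le p\,\mathrm E\{(f-b)^2\mathbf 1_{\{J=j\}}\}.$$
Sum over $j\ge j_0$. By Lemma B.5(ii), we may apply the variance inequality of Lemma A.1 conditionally. Together with Lemma B.5(iii), this gives
$$\sum_{j\ge j_0}(\Lambda w)_j^2\le\kappa p\sum_{k\in\mathcal I}w_k^2\,\mathrm E\{V_k''(\zeta_k)^2\mathbf 1_{\{J\ge j_0\}}\}\le C\|w\|^2\max_{k\in\mathcal I}m_k^{-c}.\tag{C.3}$$

We now use the usual dyadic decomposition of a triangle. Consider the columns of $\Lambda^\circ$ in $\mathcal I_t=\{k:2^t\le m_k<2^{t+1}\}$. The rows after $\mathcal I_t$ form one block covered by (C.3). Repeated bisection splits the triangle in $\mathcal I_t\times\mathcal I_t$ into at most $t$ levels. Each level consists of blocks covered by (C.3), with disjoint rows and disjoint columns. These columns therefore have norm at most $C(t+1)2^{-ct}$. Summing over $t\ge\lfloor\log_2m\rfloor$ proves the claim with a smaller $c$. □

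**Proposition 3.** *We have $0\le\lambda_{jj}-d_j/\sqrt{\sigma_{jj}}\le Cm_j^{-c}$.*

*Proof.* Let $f_j$ be the density of $z_j$ under $\nu_j$. Given the thresholds and $J\ge j$, the variable $\eta_j$ is standard normal and independent of $\zeta_j$. Under this conditioning,
$$\mathrm E(\eta_j\mathbf 1_{\{z_j>u_j\}})=\mathrm E\varphi\{(u_j-\zeta_j)/s\}=sf_j(u_j).$$
The lower tail is treated in the same way, so (C.1) becomes
$$\lambda_{jj}=p\,\mathrm E[\mathbf 1_{\{J\ge j\}}\{f_j(l_j)+f_j(u_j)\}].$$

By Lemma A.1(i) and (iii), $f_j$ is the density of $h(\xi)$ for an increasing $\sqrt{\sigma_{jj}}$-Lipschitz map $h$ determined by $\mathcal G_j$. Thus $f_j(h(x))\ge\varphi(x)/\sqrt{\sigma_{jj}}$.

The variables $\xi_-=h^{-1}(l_j)$ and $\xi_+=h^{-1}(u_j)$ are independent of $\mathcal G_j$ and of $Z$. They are distributed as the $r$th smallest and $r$th largest of $2rm_j-1$ standard normal variables. With $\xi$ independent of them,
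$$d_j=2m_j\mathrm E(\xi\mathbf 1_{\{\xi>\xi_+\}})=2m_j\mathrm E\varphi(\xi_\pm).$$
As $\Pr(J\ge j)=m_j/p$, we obtain $\lambda_{jj}\ge d_j/\sqrt{\sigma_{jj}}$.

For the other direction, $A_{jj}$ is half the expected difference between the averages of the $r$ largest and the $r$ smallest values at step $j$. By Lemma B.5(i), these values are conditionally the images under $h$ of independent standard normal variables. The Lipschitz bound gives
$$\sigma_{jj}\lambda_{jj}+(\Lambda^\circ\Sigma)_{jj}=A_{jj}\le\sqrt{\sigma_{jj}}\,d_j.\tag{C.4}$$
Row $j$ of $\Lambda^\circ$ is supported on columns with $m_k>m_j$. Hence $|(\Lambda^\circ\Sigma)_{jj}|\le Cm_j^{-c}$ by Proposition 2. □

*Proof of Theorem 2.* Propositions 2 and 3 give the bound on $U=\Lambda-\Delta$. Next,
$$\mathrm E\max_{i\le2m_j}\xi_i\le d_j\le\sqrt{2\log(2m_j)},\tag{C.5}$$
where the $\xi_i$ are independent standard normal variables. The upper bound is (A.1). For the lower bound, divide the $2rm_j$ variables into $r$ equal blocks and take the maximum of each. It follows that $\|\Lambda\|\le C\sqrt{\log p}$ and that $\lambda_{jj}\ge c_0$ for a constant $c_0>0$.

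Choose a constant $K$ such that the bound of Proposition 2 at $m=K$ is at most $c_0/2$. Split the indices according to whether $m_j\ge K$:
$$\Lambda=\begin{pmatrix}\Lambda_{11}&0\\ \Lambda_{21}&\Lambda_{22}\end{pmatrix}.$$
Then $\|\Lambda_{11}^{-1}\|\le2/c_0$ and $\|\Lambda_{21}\|\le C$. The triangular matrix $\Lambda_{22}$ has order less than $K$, diagonal entries at least $c_0$, and bounded off-diagonal entries. So its inverse is bounded, and $\|\Lambda^{-1}\|\le C$. This gives the claim on singular values.

Finally, let $\Sigma$ be diagonal. Changing the sign of coordinate $j$ in every $\zeta_i$ and $\eta_i$ preserves their joint law. It reverses $\chi_j$ and leaves the other coordinates fixed. Hence $\Lambda^\circ=0$ by (C.1). Proposition 3 and (C.4) then give $U=0$. □

By Theorem 2 and (C.5), both $\Theta_A$ and $\Theta_0$ are admissible.

## D Proof of Theorem 3

The proof has three steps. We first show that selection removes little of the variance of the group averages. We then bound their smallest singular value. Finally, we derive (3) from Lemma A.2.

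Let $M$ be the $2p\times p$ matrix with rows $\sqrt r\,\bar Z_g^\top\Sigma^{-1/2}$. Put $n=2p-1$. Let $H$ be an $n\times2p$ matrix with orthonormal rows orthogonal to the vector of ones, and define
$$W=HM,\qquad W_0=\mathrm EW,\qquad G=W-W_0 .$$
The rows of $\mathrm EM$ come in opposite pairs. Therefore
$$W^\top W=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad W_0^\top W_0=\Sigma^{-1/2}\Theta_A\Sigma^{-1/2}.\tag{D.1}$$
Below, $e_i$ denotes a coordinate vector.

**Proposition 4.** *The matrix $W$ is $I$-log-concave. With $\rho=Cp^{1/4}\log p$, all unit vectors $v\in\mathbb R^p$ and $x\in\mathbb R^n$ satisfy*
$$\sum_{i=1}^n\mathcal D_W(e_iv^\top)\le\rho,\qquad\sum_{k=1}^p\mathcal D_W(xe_k^\top)\le\rho .$$

*Proof.* Fix an assignment of the indices to the $2p$ groups, and let $\mathcal E$ be the event that the algorithm produces it. By exchangeability, conditioning on $\mathcal E$ does not change the law of $M$. Up to a null set, $\mathcal E$ is defined by linear inequalities in $\mathbf Z$, so it is convex. On $\mathcal E$ we have $M=O\mathbf Z\Sigma^{-1/2}$, where $O_{gi}=r^{-1/2}\mathbf 1\{i\in g\}$ is a fixed matrix with orthonormal rows. By Lemma A.1(i), $M$ and $W$ are $I$-log-concave.

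Let $\boldsymbol\eta=(\eta_{ik})$ be the $N\times p$ matrix with rows $\eta_i^\top$. The matrix $\boldsymbol\eta-s\mathbf Z\Sigma^{-1}$ is independent of $\mathbf Z$. Thus, for any fixed $\Gamma$, conditioning on $\mathcal E$ changes the variances of $\langle\Gamma,\boldsymbol\eta\rangle$ and $s\langle\Gamma,\mathbf Z\Sigma^{-1}\rangle$ by the same amount. For a $2p\times p$ matrix $B$, take $\Gamma=s^{-1}O^\top B\Sigma^{1/2}$. This gives
$$\mathcal D_M(B)=\|\Gamma\|_F^2-\operatorname{Var}(\langle\Gamma,\boldsymbol\eta\rangle\mid\mathcal E).$$

Let $J(i)$ be the step at which $i$ is assigned. In addition to $\mathcal E$, condition on all the $\zeta_i$ and all the $\eta_{i,J(i)}$. This fixes the endpoints $\max_{i\in\mathscr L_k}z_{ik}$ and $\min_{i\in\mathscr R_k}z_{ik}$. The only remaining constraints are that $z_{ik}$ lies between these endpoints whenever $k<J(i)$.

The entries $\eta_{ik}$ are therefore conditionally independent. They are standard normal for $k>J(i)$, constant for $k=J(i)$, and truncated normal for $k<J(i)$. In the last case the endpoints equal the thresholds of Section B with $i$ tagged. The law of total variance and Lemma A.3(i) give
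$$\mathcal D_M(B)\le s^{-2}\sum_{g,k}(B\Sigma^{1/2})_{gk}^2\,\alpha_{gk},\tag{D.2}$$
where
$$\alpha_{gk}=\mathrm E\{\mathbf 1_{\{J=k\}}+s^2V_k''(\zeta_k)\mathbf 1_{\{J>k\}}\mid\text{the tagged observation joins }g\}.$$
Here exchangeability of the untagged observations lets us replace conditioning on $\mathcal E$ by conditioning on the tagged observation's group. The second term is absent for $k=p$.

We bound the column and row sums of $(\alpha_{gk})$. For $k<p$ we have $\mathrm E\{\psi_k(\zeta_k)\mathbf 1_{\{J\ge k\}}\}=\Pr(J=k)=1/p$. Lemma A.3(i) and Jensen's inequality therefore give
$$\sum_g\alpha_{gk}\le2+Cp\cdot p^{-3/4}\le Cp^{1/4}.$$
For the rows, let $g$ be $\mathscr L_j$ or $\mathscr R_j$, and put $\Psi=\sum_{k<j}\psi_k(\zeta_k)$. Conditioning on $\zeta$ and the thresholds shows that
$$\mathrm E(e^{\Psi}\mathbf 1_{\{J\ge j\}})=\mathrm E\prod_{k<j}e^{\psi_k(\zeta_k)}\{1-\psi_k(\zeta_k)\}\le1 .$$
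Hence $\mathrm E(e^\Psi\mid g)\le2p$ and $\mathrm E(\Psi\mid g)\le\log(2p)$. Since $\sum_{k<j}\psi_k^{3/4}\le p^{1/4}\Psi^{3/4}$, we obtain
$$\sum_k\alpha_{gk}\le Cp^{1/4}\log p .$$

Substitution in (D.2) proves both inequalities for $M$, with $2p$ in place of $n$. They pass to $W$ because $\mathcal D_W(B)=\mathcal D_M(H^\top B)$, the form $\mathcal D_M$ is nonnegative, and $H^\top$ is an isometry. □

**Proposition 5.** *For each fixed $b\ge1$ and all sufficiently large $p$, the matrix $Q=(W^\top W)^{-1}$ exists almost surely, and*
$$\mathrm E\|G\|^b\le C_b\,p^{b/2},\qquad\mathrm E\|Q\|^b\le C_b\,\omega^{-b}.$$
*The constant $C_b$ and the required size of $p$ depend only on $b$ and $\kappa$.*

*Proof.* Lemma A.1(ii) and $1/4$-nets of the two unit spheres give
$$\Pr(\|G\|>8t\sqrt p)\le9^{3p}e^{-8t^2p}\le e^{-t^2p},\qquad t\ge1.\tag{D.3}$$
This proves the first bound.

Fix a unit vector $v$. The covariance matrix of $Wv$ is at most $I_n$, and its trace is at least $n-\rho$ by Proposition 4. So at most $2\rho$ of its eigenvalues are below $1/2$. For large $p$, we may project $Wv$ onto $d=\lceil3p/2\rceil$ eigenvectors with eigenvalues at least $1/2$. By Lemma A.1(iv), the projection has density at most $C^d$. A ball of radius $\epsilon\sqrt p$ in $\mathbb R^d$ has volume at most $(C\epsilon)^d$. Hence
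$$\Pr(\|Wv\|\le\epsilon\sqrt p)\le(C\epsilon)^{3p/2},\qquad\epsilon>0.\tag{D.4}$$

We next use the net argument for tall matrices [Litvak et al., 2005], in a norm adapted to $W_0$. Let $0<\epsilon<1$, $L=8\epsilon^{-1/16}$ and $\|v\|_*=\|v\|+\|W_0v\|/\sqrt p$. On the event $\|G\|\le L\sqrt p$, we have $\|Ww\|\le L\sqrt p\,\|w\|_*$ for all $w$. On the same event, a unit vector with $\|Wv\|\le\epsilon\sqrt p$ satisfies $\|v\|_*\le3L$.

The nonrandom set $\{v:\|v\|=1,\ \|v\|_*\le3L\}$ contains an $(\epsilon/L)$-net for $\|\cdot\|_*$ with at most $(7L^2/\epsilon)^p$ points. If $s_{\min}(W)\le\epsilon\sqrt p$ and $\|G\|\le L\sqrt p$, some net point satisfies $\|Wv\|\le2\epsilon\sqrt p$. By (D.3) and (D.4),
$$\Pr\{s_{\min}(W)\le\epsilon\sqrt p\}\le e^{-p\epsilon^{-1/8}}+(C\epsilon^{-9/8})^p(C\epsilon)^{3p/2}\le(C\epsilon)^{p/4}.$$
Thus each fixed moment of $\sqrt p/s_{\min}(W)$ is bounded for large $p$.

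Finally, Theorem 2 gives $c\sqrt r\le s_{\min}(W_0)\le s_{\min}(W)+\|G\|$. Therefore
$$\frac{\sqrt\omega}{s_{\min}(W)}\le C\Big(1+\frac{\sqrt p+\|G\|}{s_{\min}(W)}\Big).$$
The second bound follows from the Cauchy–Schwarz inequality. □

*Proof of Theorem 3.* We apply the variance inequality and Lemma A.2 to functions that are singular where $W$ loses rank. These functions and their gradients are bounded by polynomials in $\|W\|$ and $1/s_{\min}(W)$. To justify the applications, multiply by a Lipschitz cutoff that vanishes for $s_{\min}\le\epsilon$ and equals one for $s_{\min}\ge2\epsilon$. Proposition 5 and dominated convergence allow $\epsilon\downarrow0$.

Put
$$\epsilon_p=p^{-3/8}\log p,\qquad\Xi=QW^\top W_0=I_p-QW^\top G,\qquad t=\mathrm E\operatorname{tr}Q .$$
Since $\|QW^\top\|=\|Q\|^{1/2}$, Proposition 5 gives $\mathrm E\|\Xi\|^2\le C$ and $t\le C$. We compute $\mathrm E\Xi$ in two ways. Below, $a,b$ are arbitrary unit vectors, and matrix error terms are in operator norm.

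*First computation.* Let $F=WQa$, so that $a^\top QW^\top Gb=\sum_iF_i\langle e_ib^\top,G\rangle$. Let $\Pi=WQW^\top$, a projection of rank $p$. The derivative of $F$ in direction $B$ is
$$\partial_BF=(I_n-\Pi)BQa-WQB^\top WQa .$$
Consequently,
$$\sum_i\partial_{e_ib^\top}F_i=(n-p-1)a^\top Qb,\qquad\sum_i\|\nabla F_i\|_F^2\le4n\|Q\|^2 .$$
By Propositions 4 and 5, the error in Lemma A.2 is at most $C\sqrt{\rho p}/\omega\le C\epsilon_p$. Since $n-p-1=p-2$ and $\|\mathrm EQ\|\le C/p$,
$$\mathrm E\Xi=I_p-p\,\mathrm EQ+O(\epsilon_p).\tag{D.5}$$

*Second computation.* Let $F=Qa$ and $x=W_0b$, so that $a^\top QG^\top W_0b=\sum_kF_k\langle xe_k^\top,G\rangle$. Now $\partial_BF=-Q(B^\top W+W^\top B)Qa$. Hence
$$\sum_k\partial_{xe_k^\top}F_k=-a^\top\{(\operatorname{tr}Q)I_p+Q\}\Xi b,\qquad\sum_k\|\nabla F_k\|_F^2\le4p\|Q\|^3 .$$
Theorem 2 gives $\|x\|^2\le C\omega\log p$. The error in Lemma A.2 is therefore at most $C\sqrt{\rho p\log p}/\omega\le C\epsilon_p$. Since $\Xi=QW_0^\top W_0+QG^\top W_0$,
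$$\mathrm E\Xi=(\mathrm EQ)W_0^\top W_0-\mathrm E[\{(\operatorname{tr}Q)I_p+Q\}\Xi]+O(\epsilon_p).$$
The variance inequality gives $\operatorname{Var}(\operatorname{tr}Q)\le4\,\mathrm E\operatorname{tr}Q^3\le C/p^2$. Also $\mathrm E\|Q\Xi\|\le C/p$. It follows that
$$(1+t)\,\mathrm E\Xi=(\mathrm EQ)W_0^\top W_0+O(\epsilon_p).\tag{D.6}$$

Combining (D.5) and (D.6),
$$(\mathrm EQ)\Big(pI_p+\frac{W_0^\top W_0}{1+t}\Big)=I_p+O(\epsilon_p).$$
By (D.1) and Lemma A.4(i),
$$\|\mathrm EQ-\Sigma^{1/2}T_t(\Theta_A)\Sigma^{1/2}\|\le C\epsilon_p/\omega .$$
Taking traces gives $|t-\operatorname{tr}\{\Sigma T_t(\Theta_A)\}|\le C\epsilon_p$. By Lemma A.4(ii), the last display remains true with $T(\Theta_A)$ in place of $T_t(\Theta_A)$.

The variance inequality also gives $\operatorname{Var}(a^\top Qa)\le4\,\mathrm E\|Q\|^3\le C/(p\omega^2)$. Since $S^{-1}=\Sigma^{-1/2}Q\Sigma^{-1/2}$, every unit vector $a$ satisfies
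$$\mathrm E|a^\top S^{-1}a-a^\top T(\Theta_A)a|\le C\epsilon_p/\omega\le C\epsilon_p(\log p)\,a^\top T(\Theta_A)a .$$
As $\epsilon_p\log p\le Cp^{-1/3}$, the theorem follows. □

## E Proofs of Theorem 1, Corollary 1 and Proposition 1

*Proof of Theorem 1.* By Theorem 2, decreasing $c$ if necessary,
$$\|U\|_F^2\le C\sum_{m\le p}m^{-2c}\le Cp^{1-2c}.$$
Thus $\|U\|_1\le Cp^{1-c}$. Since $\|\Delta\|+\|U\|\le C\sqrt{\log p}$, we get
$$\|\Theta_A-\Theta_0\|_1\le Crp^{1-c}\sqrt{\log p}.$$
For $t\in[0,1]$, the resolvent identity and Lemma A.4(i) give
$$\|T_t(\Theta_A)-T_t(\Theta_0)\|_1\le\frac{Cp^{1-c}\sqrt{\log p}}{\omega}\le Cp^{-c}(\log p)^{3/2}\operatorname{tr}T_t(\Theta_0).$$
By Lemma A.4(iii), $\operatorname{tr}T(\Theta_A)=(1+O(p^{-c}))\operatorname{tr}T(\Theta_0)$ for a smaller $c$. Applying Theorem 3 to $e_1,\dots,e_p$ and to $\mu$ yields
$$\mathrm E\big|\sigma_\varepsilon^2\{\operatorname{tr}(S^{-1})+\mu^\top S^{-1}\mu\}-\mathrm{MSE}_*\big|\le Cp^{-c}\,\mathrm{MSE}_* .$$

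It remains to compare this with (2). We have
$$|\bar Z^\top S^{-1}\bar Z-\mu^\top S^{-1}\mu|\le p^{-1/2}\mu^\top S^{-1}\mu+2p^{1/2}(\bar Z-\mu)^\top S^{-1}(\bar Z-\mu).$$
The matrix $S$ is a function of the centered observations, so it is independent of $\bar Z$. The last quadratic form therefore has mean $\mathrm E\operatorname{tr}(\Sigma S^{-1})/N\le Cp^{-1}\operatorname{tr}T(\Theta_0)$.

Lemma A.4(i) and $N=2pr$ also give
$$N^{-1}\le\frac{C\log p}{p}\operatorname{tr}T(\Theta_0),\qquad \mu^\top T(\Theta_A)\mu\le\frac{C\|\mu\|^2\log p}{p}\operatorname{tr}T(\Theta_0).$$
These estimates prove the first two claims. The diagonal case follows from Theorem 2. □

*Proof of Corollary 1.* Put $\Theta_1=4r\log(2p)\Sigma D^{-1}\Sigma=p\tau\Sigma D^{-1}\Sigma$. The asserted formula is $\sigma_\varepsilon^2\operatorname{tr}T(\Theta_1)$, because $\Sigma^{1/2}D^{-1}\Sigma^{1/2}$ and $D^{-1/2}\Sigma D^{-1/2}$ have the same eigenvalues.

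Obtain $\Theta_2$ from $\Theta_0$ by replacing $d_j^2$ with $2\log(2p)$ whenever $m_j<p/(\log p)^2$. For the other indices, (C.5) and $\mathrm E\max_{i\le m}\xi_i\sim\sqrt{2\log m}$ give $d_j^2=(1-o(1))2\log(2p)$, uniformly in $j$ and $r$. Hence $(1-o(1))\Theta_1\preceq\Theta_2\preceq\Theta_1$. Uniformly in $t\in[0,1]$,
$$T_t(\Theta_1)\preceq T_t(\Theta_2)\preceq(1+o(1))T_t(\Theta_1).$$
The matrix $T_t(\Theta_0)-T_t(\Theta_2)$ has rank at most $p/(\log p)^2$ and norm at most $C/\omega$. By Lemma A.4(i), its nuclear norm is $o(\operatorname{tr}T_t(\Theta_1))$. Lemma A.4(iii) and Theorem 1 now give the general formula.

Part (i) follows from $0<\delta\le1$ and the bounds on $\Sigma$. If $\tau\to\infty$, then $\delta\le C/\tau\to0$, which gives (ii). If $\Sigma=I_p$, the formula equals $\sigma_\varepsilon^2\delta$, and the equation for $\delta$ is $\delta^2+\tau\delta=1$. This gives (iii). □

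*Proof of Proposition 1.* For a partition $\mathcal P$, let $S_{\mathcal P}=\sum_{g\in\mathcal P}|g|(\bar Z_g-\bar Z)(\bar Z_g-\bar Z)^\top$. An estimator of the stated kind exists only if $S_{\mathcal P}$ is invertible. By the Gauss–Markov theorem and the Cauchy–Schwarz inequality, its risk is at least
$$\sigma_\varepsilon^2\operatorname{tr}(S_{\mathcal P}^{-1})\ge\sigma_\varepsilon^2\frac{(\operatorname{tr}\Sigma^{-1/2})^2}{\operatorname{tr}(\Sigma^{-1}S_{\mathcal P})}.$$
For fixed $\mathcal P$, the denominator is chi-squared with at most $2p^2$ degrees of freedom. Its square root exceeds $\sqrt2\,p+\sqrt{2t}$ with probability at most $e^{-t}$. Take $t=(N+1)\log(2p)$ and apply the union bound over the at most $(2p)^N$ partitions. □
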